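\documentclass{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The cost of a non-spherical boundary]{Tomography of random walks on trees: the cost of a non-spherical boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{2020 Mathematics Subject Classification. Primary: 60J10, 62M05, 90B10}


\begin{abstract}
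Let $\Lambda$ be a finite rooted tree of radius $R$, extended by a path of at least two edges at each terminal vertex. Let $X$ be a simple Markov chain on the extension whose transition probabilities are at least $\eps$ and are known, but otherwise arbitrary, off $\Lambda$. De la Pe\~na, Gzyl and McDonald recovered $X$ from the two laws of hitting time and place for the last two layers, when every added path ends at distance $R+2$ from the root. We show that this sphericity is unnecessary for uniqueness, but that dropping it can raise the stability exponent from linear to exponential in $R$. For a fixed tree and $\eps\to0$, the Lipschitz constant of the reconstruction, from total variation to relative error, is $O(\eps^{-4R-5})$ in the spherical case. When every added path has two edges it is $O(\eps^{-10\cdot 2^R})$, and for each $R\ge14$ there is a tree of maximum degree three and radius at most $R$ for which it exceeds $\eps^{-2^{R/8-5}}$.
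\end{abstract}

\maketitle

\section{Introduction}

An operator who cannot inspect the interior of a network can still send packets through it and record where and when they emerge. Whether such records identify the hidden parameters is one question. How many packets the identification takes is another, and the answer may depend on where the detectors stand. In this paper we study a model in which two placements of the detectors both identify everything, but at very different costs.

The model is due to de la Pe\~na, Gzyl and McDonald \cite{DGM}. Let $\Lambda$ be a finite tree with root $r$ and radius $R$. Attach a path of at least two edges to each terminal vertex, and call the resulting tree $\Lambda'$ an \emph{augmentation}. The ends of the paths form the outer boundary layer, and their neighbours form the inner one. A packet is a nearest-neighbour Markov chain $X$ on $\Lambda'$, without holding, started at $r$. Its transition probabilities are positive, and they are known at the vertices outside $\Lambda$. The data are the law $\PP_\inn$ of the time and place at which $X$ first meets the inner layer, and the corresponding law $\PP_\out$ for the outer layer.

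Theorem 2.4 of \cite{DGM} says that these data determine $X$ for the \emph{spherical} augmentation, in which every added path is prolonged to distance $R+2$ from the root. The abstract of \cite{DGM} asks only that the paths have length at least two, but the proof uses the equal distances throughout. The cheapest alternative is the \emph{minimal} augmentation, in which every added path has exactly two edges. This raises a question:
\begin{quote}
What is lost when the detectors are not all at the same distance from the source?
\end{quote}

We show that uniqueness survives and that stability can collapse. Suppose all transition probabilities are at least $\eps$. The \emph{stability exponent} $\kappa(\Lambda')$ is the infimum of the numbers $\kappa$ for which an error $\eta$ in the data causes a relative error of at most $C\eps^{-\kappa}\eta$ in the transition probabilities, where $C$ depends only on $\Lambda'$ and $\kappa$. Section 2 gives the formal definition.

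\begin{theorem}\label{intro}
\begin{enumerate}
\item For every tree of radius $R$, the spherical augmentation has $\kappa\le 4R+5$.
\item For every augmentation of every tree, $\PP_\inn$ and $\PP_\out$ determine $X$, given its transition probabilities outside $\Lambda$. The minimal augmentation has $\kappa\le 10\cdot2^R$.
\item For every $R\ge14$ there is a tree of maximum degree three and radius at most $R$ whose minimal augmentation has $\kappa>2^{R/8-5}$.
\end{enumerate}
\end{theorem}

Part (3) is the main result. An easy example shows that the spherical exponent can be at least $R$. The worst exponent among trees of radius at most $R$ is therefore $\Theta(R)$ with spherical augmentation and $2^{\Theta(R)}$ with minimal augmentation. The same gap appears in the number of packets needed to estimate $X$ (Corollary \ref{samples}). The lower bound applies to every estimator, however long the arrivals are recorded.

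The scope of the lower bound is as follows. It concerns a fixed tree as $\eps\to0$, and we make no claim for fixed $\eps$ and growing $R$. As in \cite[Theorem 2.4]{DGM}, the known transition probabilities are arbitrary; in our example they are not those of the symmetric walk. Finally, as in \cite{DGM}, the data are the two laws separately, and not the joint law of the two hitting times of one packet.

The reason for the gap is the order in which a tree can be read. On a spherical tree all branches are read together, one shell at a time. In general a branch with a near detector is read first, and the result is used to read its sibling, so the error amplifications of the two branches multiply. This gives the upper bound in (2). The work in (3) is to show that the multiplication really occurs, although the data are heavily overdetermined. We build branches that conceal a perturbation from all their detectors, and we combine two of them so that the order of concealment essentially doubles while the depth grows by six.

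The theorem of \cite{DGM} extends the same authors' result for intervals \cite{DGM2}. They observe that the empirical estimators are consistent, but give no rates, and we know of no later stability bounds for this problem. Bal and Chou \cite{BC} study the recovery of a one-dimensional diffusion from an exit time law and point out that it is severely ill-posed. Newton and Vega Coso \cite{NV} find minimax rates for diffusions whose starting point ranges over the whole interval. Bl\aa sten, Isozaki, Lassas and Lu \cite{BILL} prove uniqueness for a class of graphs containing all trees, using the passage times between every pair of boundary vertices. Our uniqueness proof is a single-source relative of leaf peeling for quantum trees \cite{AK}. The generating functions we use are classical (see \cite{W}), as are the Doob transform and the two-point testing argument at the end of Section 4. Exponential instability for elliptic inverse problems was proved by Mandache \cite{M} by an entropy argument; the construction here is of a different kind.

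\section{Background and Notation}

Trees are finite and rooted, with at least one edge. We write $|x|$ for the distance of $x$ from the root and $x^-$ for its parent. The notation $x\le y$ means that $x$ lies on the path from the root to $y$; we then say that $y$ is below $x$. A \emph{leaf}, or terminal vertex, is a vertex without children. The \emph{depth}, or radius, of a tree is $\max|x|$. The \emph{height} $h(x)$ is the distance from $x$ to the \emph{nearest} leaf below it, and the height of a tree is that of its root.

Let $\Lambda'$ be an augmentation of $\Lambda$, with outer layer $V_\out$ and inner layer $V_\inn$. Put
\[
T=\Lambda'\setminus V_\out,\qquad H=\max_{v\in V_\inn}|v| .
\]
The leaves of $T$ are the vertices of $V_\inn$, and heights are measured in $T$. For both the minimal and the spherical augmentation, $H=R+1$.

A chain on $\Lambda'$ moves to a neighbour at each step and stops on $V_\out$. It is \emph{$\eps$-nondegenerate} if every move from a vertex of $T$ to a neighbour has probability at least $\eps$. Two chains $X,\tilde X$ are \emph{comparable} if they have the same transition probabilities at all vertices outside $\Lambda$. A tilde always marks a quantity belonging to the second chain. For a positive quantity $u$, set
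\[
[u]=\frac{|\tilde u-u|}{\max(u,\tilde u)}=1-e^{-|\log(\tilde u/u)|}.
\]
This relative error is a metric. It satisfies $[uw^{\pm1}]\le[u]+[w]$ and $[u+w]\le\max([u],[w])$.

\begin{definition}
Let $\err(X,\tilde X)$ be the largest value of $[u]$ over the transition probabilities $u$. Let $\dist(X,\tilde X)$ be the larger of the total variation distances between $\PP_\iota$ and $\tilde\PP_\iota$, $\iota\in\{\inn,\out\}$. The exponent $\kappa(\Lambda')$ is the infimum of the numbers $\kappa$ for which there is a constant $C$ such that
\[
\err(X,\tilde X)\le C\eps^{-\kappa}\dist(X,\tilde X)
\]
for all $\eps>0$ and all comparable $\eps$-nondegenerate chains.
\end{definition}

Throughout, $c$ and $C$ are positive constants that do not depend on $\eps$ or on the chains. They may depend on the tree. The precise results are the following.

\begin{theorem}\label{upper}
Let $X,\tilde X$ be comparable $\eps$-nondegenerate chains on any augmentation. Let $\eta$ be the largest difference between corresponding point masses of $\PP_\iota$ and $\tilde\PP_\iota$, over both layers and all times up to $3H+1$. Then
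\[
\err(X,\tilde X)\le C\eps^{-5\cdot2^H}\eta .
\]
If $|v|=H$ for every $v\in V_\inn$, then $\err(X,\tilde X)\le C\eps^{-4H-1}\eta$.
\end{theorem}

\begin{theorem}\label{lower}
For every $k\ge1$ there is a tree of maximum degree three and radius at most $8k+6$ with the following property. For all sufficiently small $\eps$, its minimal augmentation carries comparable $\eps$-nondegenerate chains with
\[
\err(X,\tilde X)\ge\tfrac14,\qquad \dist(X,\tilde X)\le C\eps^{2^k/7}.
\]
\end{theorem}

Theorem \ref{intro} follows, since $\eta\le\dist(X,\tilde X)$, and since $2^k/7>2^{R/8-5}$ for $k=\lfloor(R-6)/8\rfloor$. When $H=R+1$, the time bound $3H+1$ is the bound $3R+4$ obtained in \cite{DGM} for the spherical case.

To see that the spherical exponent can be linear, let $\Lambda$ consist of two arms of $R$ edges joined at the root. Give each outward step on the first arm probability $\eps$, and let the walk be symmetric at the vertices not yet specified. By gambler's ruin, the end of the first arm is visited with probability at most $C\eps^R$. Changing the transition probabilities there changes the data by at most this amount, so $\kappa\ge R$.

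Both proofs use a product formula for the data. For $x\in T\setminus\{r\}$, let $p_x$ be the probability of the step $x^-\to x$ and $q_x$ that of the step $x\to x^-$. Call $a_x=p_xq_x$ the \emph{weight} of $x$. Define power series in $s$ by $\phi_v^\inn=0$ and $\phi_v^\out=1$ at the leaves $v$ of $T$, and by
\begin{equation}\label{rec}
\phi_x^\iota=\Bigl(1-s\sum_{y:\,y^-=x}a_y\phi_y^\iota\Bigr)^{-1}
\end{equation}
elsewhere. Splitting a loop into excursions shows that $\phi_x^\iota(z^2)$ is the generating function of the loops at $x$ that stay below $x$ and avoid $V_\iota$. For a leaf $v$, put
\[
c_v=\prod_{r<x\le v}p_x,\qquad \Phi_v^\iota=\prod_{x<v}\phi_x^\iota,\qquad A_{xv}=\prod_{x<y\le v}a_y .
\]
Label each vertex of $V_\out$ by its parent. Cutting a trajectory at its last visits to the ancestors of $v$ gives
\begin{equation}\label{data}
\begin{aligned}
\sum_n\PP_\inn(n,v)z^n&=c_vz^{|v|}\Phi_v^\inn(z^2),\\
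\sum_n\PP_\out(n,v)z^n&=(1-q_v)c_vz^{|v|+1}\Phi_v^\out(z^2).
\end{aligned}
\end{equation}

The recursion \eqref{rec} makes sense for arbitrary positive weights on any tree, and the next lemma holds in that generality. For a non-leaf $x$ let $\lambda_x=\log(\phi_x^\out/\phi_x^\inn)$. Let $M_x$ be the sum of $A_{xv}$ over the nearest leaves $v$ below $x$, so that $M_v=1$ at a leaf.

\begin{lemma}\label{lead}
Let $x$ be a non-leaf. Each of $\phi_x^\out-\phi_x^\inn$ and $\lambda_x$ has the form
\[
\sum_{\text{leaves }v\ge x}A_{xv}\,s^{|v|-|x|}\,Q_v(s),
\]
where $Q_v(0)=1$ and the coefficients of $Q_v$ are polynomials in the weights $a_y$, $y>x$. In particular, both series have leading term $M_xs^{h(x)}$.
\end{lemma}

\begin{proof}
By \eqref{rec},
\begin{equation}\label{diff}
\phi_x^\out-\phi_x^\inn=s\,\phi_x^\inn\phi_x^\out\sum_{y:\,y^-=x}a_y(\phi_y^\out-\phi_y^\inn).
\end{equation}
Iterating down to the leaves proves the claim for the difference. The series $\lambda_x=\log\bigl(1+(\phi_x^\out-\phi_x^\inn)/\phi_x^\inn\bigr)$ is that difference times a series with constant term one and polynomial coefficients.
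\end{proof}

\section{Proof of Theorem \ref{upper}}

Put $\eta'=\eps^{-H-1}\eta$. Let $\|f\|_j$ be the largest absolute value of a coefficient of $f$ of order at most $j$, and set
\[
\theta_x=\sum_{y<x}(\tilde\lambda_y-\lambda_y).
\]
Thus $\theta_r=0$, and siblings have the same $\theta$. By \eqref{data}, each coefficient of $\Phi_v^\iota$ of order at most $H$ is a ratio of two point masses at times up to $3H+1$. The denominator is at least $\eps^{H+1}$, and the ratio is bounded because it is a polynomial in the weights. Hence, for every leaf $v$,
\begin{equation}\label{start}
[c_v]\le\eta',\qquad\|\theta_v\|_H\le C\eta'.
\end{equation}

Let $e_x$ be the largest relative error of a transition probability out of a vertex $y\ge x$. Then $e_v=0$ at the leaves, and $e_r=\err(X,\tilde X)$. A fixed polynomial in the weights $a_y$, $y>x$, changes by at most $Ce_x$ between the two chains.

\begin{lemma}\label{step}
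Let $x$ be a non-leaf and let $e'$ be the maximum of $e_y$ over its children. Then $e_x\le C\eps^{-1}(\eta'+e'+[M_x])$.
\end{lemma}

\begin{proof}
Let $y,y'$ be children of $x$, and choose leaves $v\ge y$ and $v'\ge y'$. Up to factors controlled by $e'$, the ratio $p_{y'}/p_y$ equals $c_{v'}/c_v$. So $[p_{y'}/p_y]\le C(\eta'+e')$. Since
\[
M_x=p_y\sum_{y':\,h(y')=h(x)-1}\frac{p_{y'}}{p_y}\,q_{y'}M_{y'},
\]
where $y'$ runs over children of $x$, we get $[p_y]\le[M_x]+C(\eta'+e')$. Finally, if $x\ne r$ then $q_x=1-\sum_yp_y\ge\eps$, so $[q_x]\le\eps^{-1}\sum_y[p_y]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\sigma_j=5\cdot2^j-2j-5$, so that $\sigma_0=0$ and $\sigma_j=2\sigma_{j-1}+2j+1$. We claim that if the subtree below $x$ has depth at most $j$, then
\begin{equation}\label{claim}
e_x\le C\eps^{-\sigma_j}\xi,\qquad\text{where }\xi=\eta'+\|\theta_x\|_{h(x)}.
\end{equation}
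This is trivial for a leaf. Otherwise put $\sigma=\sigma_{j-1}$, and choose a child $y$ with $h(y)=h(x)-1$. By Lemma \ref{lead}, $\|\theta_y\|_{h(y)}\le\xi$, so $e_y\le C\eps^{-\sigma}\xi$ by induction. For a leaf $v\ge y$ we have $\theta_y=\theta_v-\sum_{y\le w<v}(\tilde\lambda_w-\lambda_w)$. Therefore
\[
\|\theta_y\|_H\le C\eps^{-\sigma}\xi .
\]
Every child $y'$ of $x$ has $\theta_{y'}=\theta_y$, so a second use of the induction hypothesis gives $e_{y'}\le C\eps^{-2\sigma}\xi$. Moreover, $\tilde M_x-M_x$ is the coefficient of $s^{h(x)}$ in $\theta_y-\theta_x$, and $M_x\ge\eps^{2j}$. So $[M_x]\le C\eps^{-\sigma-2j}\xi$, and Lemma \ref{step} gives \eqref{claim}. Taking $x=r$ and $j=H$ proves the first assertion.

Now suppose all leaves are at distance $H$. We show by induction that $e_x\le C\eps^{-3j}\eta'$ when $h(x)=j$. Let $j\ge1$, take a leaf $v\ge x$, and let $x_i$ be its ancestor of height $i$. The coefficient of $s^j$ in $\theta_v$ is $\tilde M_x-M_x$ plus contributions from $x_1,\dots,x_{j-1}$. Every leaf below $x_i$ is a nearest one. By Lemma \ref{lead}, the contribution of $x_i$ is therefore bounded by
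\[
C\max(M_{x_i},\tilde M_{x_i})\,e_{x_i}\le C\eps^{-2(j-i)}\max(M_x,\tilde M_x)\,e_{x_i}.
\]
With \eqref{start} this gives
\[
[M_x]\le C\eps^{-2j}\eta'+C\sum_{1\le i<j}\eps^{-2(j-i)-3i}\eta'\le C\eps^{-3j+1}\eta'.
\]
Lemma \ref{step} completes the induction, and $j=H$ gives the second assertion.
\end{proof}

\section{Proof of Theorem \ref{lower}}

We first construct two systems of positive weights for which all the series $\Phi_v^\iota$ nearly agree to high order. They are converted into Markov chains at the end.

Fix $k\ge1$, and put $K=2^k$ and $b=k+2$. Until that conversion, all series are taken in the finite-dimensional algebra
\[
\cA=\RR[s]/(s^K),\qquad\text{with }\cI=s\cA .
\]
We write $\phi_x$ for the pair $(\phi_x^\inn,\phi_x^\out)\in\cA^2$. Operations on pairs are componentwise, and $f\in\cA$ is identified with $(f,f)$. The \emph{gap} of a pair $(f,g)$ is $g-f$. Let
\[
\cV_h=\{(f,g)\in\cI^2:\ g-f\in s^h\cA\},\qquad\cV=\cV_{b+1}.
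\]
By Lemma \ref{lead}, $\phi_x-1$ and $\log\phi_x$ lie in $\cV_{h(x)}$ for every non-leaf $x$.

\begin{definition}
A \emph{branch} is a tree with a positive weight at every vertex, including its root $o$. Its \emph{response} is $m=sa_o\phi_o$. Given two weightings $a,\tilde a$ of a branch, put $Y_x=\log(\tilde\phi_x/\phi_x)$ at each non-leaf. The two weightings form a \emph{twin} if
\begin{equation}\label{defect}
D=\sum_{x\le v}\log\frac{\tilde a_x}{a_x}+\sum_{x<v}Y_x
\end{equation}
is the same for all leaves $v$. We call $D$ the \emph{defect}.
\end{definition}

The first sum in \eqref{defect} is the constant term of $D$, and the second is $\log(\tilde\Phi_v/\Phi_v)$. Our aim is a twin with a very small defect and quite different weights.

Two rules follow from the definition. Multiplying $a_o$ by $\mu$ and $\tilde a_o$ by $\mu e^\gamma$ multiplies the responses by the same factors and adds $\gamma$ to the defect. And if twins with a common defect $D$ are made the children of a new root $x$, the result is a twin with defect $D+\log(\tilde a_x/a_x)+Y_x$, where
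\begin{equation}\label{graft}
\phi_x^{-1}=1-\sum m,\qquad Y_x=-\log\Bigl(1-\phi_x\sum(\tilde m-m)\Bigr),
\end{equation}
the sums being over the children.

We need a shallow tree whose series can be varied freely. Let $Z$ be the complete binary tree of depth $k$, with a path of two edges hung from each of its bottom vertices $w_1,\dots,w_K$. Its height and depth are $b$.

\begin{lemma}\label{load}
There is a weighting $a^*$ of $Z$, with $a^*_o=1$, at which the map $a\mapsto\phi_o\in1+\cV_b$ is a submersion.
\end{lemma}

\begin{proof}
Give the child and grandchild of $w_i$ the weights $\alpha_i$ and $\xi_i-\alpha_i$. Then
\[
\phi_{w_i}=\Bigl(\frac1{1-\alpha_is},\ 1+\frac{\alpha_is}{1-\xi_is}\Bigr).
\]
Take $\alpha_i=i$ and $\xi_i=i+1$. By the Vandermonde determinant, the series $(1-\mu s)^{-2}$ for $K$ distinct values of $\mu$ form a basis of $\cA$. So the vectors $\partial\phi_{w_i}/\partial\xi_i$ span $0\oplus s^2\cA$, and the first components of the vectors $\partial\phi_{w_i}/\partial\alpha_i$ span $\cI$. Together these $2K$ vectors span $\cV_2$.

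Give each non-root vertex of the binary tree the weight $\gamma$. By \eqref{rec}, a variation $\dot\phi_{w_i}$ produces
\[
\dot\phi_o=(\gamma s)^k\,\Pi_i\,\dot\phi_{w_i},\qquad\Pi_i=\prod_{x<w_i}\phi_x^2\in1+\cV_2 .
\]
Since $\Pi_i\to1$ as $\gamma\to0$, the vectors $\Pi_i\dot\phi_{w_i}$ still span $\cV_2$ for small $\gamma>0$. The image of the differential then contains $s^k\cV_2$, which consists of the elements of $\cV_b$ whose first component lies in $s^{k+1}\cA$. For $1\le j\le k$, varying a weight at distance $j$ from $o$ gives a first component with leading term $\gamma^{j-1}s^j$. So the image is all of $\cV_b$.
\end{proof}

For $h\ge b$, let $Z_h$ be $Z$ with a path of $h-b$ edges placed above its root. Denote the vertices of this path by $z_b,\dots,z_h$, where $z_i$ has height $i$. Let $U_h\subset1+\cV_h$ be the set of values of $\phi_{z_h}$ at weightings of $Z_h$ where $a\mapsto\phi_{z_h}$ is a submersion. These sets are open, and $U_b$ is nonempty. Since $\RR s\varphi+s\cV_h=\cV_{h+1}$ for $\varphi\in1+\cV_h$, we also have
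\begin{equation}\label{up}
\varphi\in U_h,\ \mu>0\quad\Longrightarrow\quad(1-\mu s\varphi)^{-1}\in U_{h+1}.
\end{equation}
A \emph{profile of type $h$} is an element $\Psi=s\varphi$ with $\varphi\in U_h$. Every profile lies in $\cV$.

From now on, twins come in \emph{families}. A family lives on a fixed tree and depends on a small number $t$ and on finitely many parameters near a base point. For each vertex $x$ we require an integer $0\le\nu\le6$ such that $t^{-\nu}a_x$ and $t^{-\nu}\tilde a_x$ are positive and real analytic in all variables, including at $t=0$. We write $F=O(t^n)$ when $t^{-n}F$ is analytic. Neighbourhoods of base points are shrunk without comment; this happens only finitely often.

The first family realizes any small defect whose direction is close to a profile.

\begin{lemma}[Sinks]\label{sink}
Let $\Psi$ be a profile of type $h$ and let $n\ge1$. There is a family of twins on $Z_{h+1}$, with parameter $\psi\in\cV$ near $\Psi$, whose defect is $t^n\psi$. Its weights are positive at $t=0$, and
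\[
a_o=1,\qquad\phi_o\in U_{h+1},\qquad\tilde m-m=O(t^n).
\]
\end{lemma}

\begin{proof}
Write $\Psi=s\varphi$. For small $\mu>0$, the element $\varphi'=\varphi/(1+\mu s\varphi)$ lies in $U_h$. So $1+\mu\Psi=(1-\mu s\varphi')^{-1}$ lies in $U_{h+1}$, by \eqref{up}. Let $a^0$ be a weighting of $Z_{h+1}$ that realizes this value submersively.

Take $a$ near $a^0$, with $a_o=1$. Put $\tilde a_{z_i}=a_{z_i}\exp(t^n\beta_i)$ for $b\le i\le h$, put $\tilde a_o=\exp(-t^n\sum\beta_i)$, and leave the other weights unchanged. All leaves lie below $z_b$, so this is a twin. It has $\tilde m-m=O(t^n)$, and its defect is $t^nF(t,a,\beta)\in\cV$, where $F$ is analytic and
\[
F(0,a,\beta)=\sum_{i=b}^h\beta_iF_i(a),\qquad
F_i=\frac{\partial}{\partial\log a_{z_i}}\sum_{l=i+1}^{h+1}\log\phi_{z_l}.
\]
Here $F_h=\phi_o-1$, and by Lemma \ref{lead} the gap of $F_i$ has leading term $M_{z_{i+1}}s^{i+1}$.

At $t=0$, $a=a^0$, $\beta=(0,\dots,0,1/\mu)$ we have $F=\Psi$. At this point the derivatives in $a$ span $\cV_{h+1}$, and the derivatives in $\beta_b,\dots,\beta_{h-1}$ span $\cV/\cV_{h+1}$. The implicit function theorem solves $F=\psi$ for $(a,\beta)$, analytically in $(t,\psi)$.
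\end{proof}

The second family also lets us prescribe a small change of response. Define two elements of $\cI$ by
\[
\zeta=s\,\phi_o^\out(a^*),\qquad\omega=\frac{s}{1-t\zeta},
\]
where $a^*$ is the weighting of $Z$ from Lemma \ref{load}.

\begin{lemma}[Tuners]\label{tuner}
Let $\Psi$ be a profile of type $h$, let $\gamma_0\in\RR$, and let $n\ge1$ and $n'\ge\max(0,n-5)$ be integers. There is a family of twins of height and depth $h+b+2$, with parameters $(\psi,d,\gamma)\in\cV\times\cI\times\RR$ near $(\Psi,0,\gamma_0)$, such that $a_o=1$ and
\[
D=t^n\psi+t^{n'}\gamma,\qquad m=\zeta+O(t),\qquad\tilde m-m=t^n(d+O(t)).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{load}, the map $a\mapsto sa_o\phi_o^\out\in\cI$ on weightings of $Z$ is a submersion at $a^*$; the root weight supplies the coefficient of $s$. Let $\Xi$ be a linear right inverse of its differential. Give $Z$ the weightings $a=a^*$ and $\tilde a=a^*+t^n\Xi d$.

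Give each leaf $w$ of $Z$ one child, the root of a sink with defect $t^n\psi_w$, where $\psi_w$ is near $\Psi$. Multiply the two root weights of this sink by $t^6$ and $t^6\mu_w$, where
\[
\mu_w=\exp(t^{n'}\gamma)\prod_{x\le w}a_x/\tilde a_x .
\]
The constant term of \eqref{defect} is then $t^{n'}\gamma$ at every leaf of the new tree.

Since $\mu_w-1=O(t^{\min(n,n')})$ and $n'\ge n-5$, we have $\phi_w=1+O(t^6)$ and $\tilde\phi_w-\phi_w=O(t^{n+1})$. At $t=0$, both components of $\phi$ on $Z$ are thus equal to the series $\phi^\out$ of $Z$ itself. The formulas for $m$ and $\tilde m-m$ follow from the choice of $\Xi$.

For leaves below $w$, the nonconstant part of \eqref{defect} is
\[
t^n\psi_w+\sum_{x\le w}Y_x=t^n\bigl(\psi_w+\Theta_wd+O(t)\bigr),
\]
where $\Theta_w$ is linear. It lies in $\cV$, because all vertices of $Z$ now have height greater than $b$. The implicit function theorem gives values of the $\psi_w$ for which all these expressions equal $t^n\psi$.
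\end{proof}

We can now build twins whose change of response is much larger than their defect. Put $g_j=2^j+4$, so that $g_0=5$ and $g_{j+1}=2g_j-4$.

\begin{lemma}[Amplifiers]\label{amp}
Let $\Psi$ be a profile of type $h$, and let $j\ge0$ and $n\ge g_j+2j$ be integers. There is a family of twins with parameter $\psi\in\cV$ near $\Psi$, of height at least $h+1$ and depth at most $h+b+3+6j$, such that $a_o=1$ and
\begin{equation}\label{gain}
D=t^n\psi,\qquad\tilde m-m=t^{n-g_j}\bigl(\omega+O(t^2)\bigr).
\end{equation}
If $n=g_j+2j$, then $\tilde a_x/a_x\to2$ as $t\to0$ at some non-leaf $x$, which is not the root when $j\ge1$.
\end{lemma}

\begin{proof}
Let $j=0$. Give a new root $o$ the weights $1$ and $1+t^{n-5}$. Its only child is a tuner with $d=0$, $n'=n-5$ and defect $t^n\psi'-\log(1+t^{n-5})$, both of whose root weights are multiplied by $t$. By \eqref{graft},
\[
s\phi_o=\omega+O(t^2),\qquad Y_o=O(t^{n+2}).
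\]
So $\tilde m-m=t^{n-5}(\omega+O(t^2))$, and the defect is $t^n(\psi'+O(t^2))\in\cV$. The implicit function theorem gives $\psi'$ for which the defect is $t^n\psi$. The height and depth are $h+b+3$, and $\tilde a_o/a_o=2$ if $n=5$.

Now assume the lemma for $j$, and let $n\ge g_{j+1}+2j+2$. Put
\[
N=n-g_{j+1},\qquad n_1=n-g_j+2=N+g_j-2 .
\]
Then $N\ge2$, $n_1\ge N+3$ and $n\ge n_1+3$. Also $n_1\ge g_j+2j$, with equality when $n=g_{j+1}+2j+2$.

Take a path $x_1,\dots,x_5$ with root $x_1$, and abbreviate the subscript $x_i$ to $i$. Give $x_i$ the weights $a_i=1$ and $\tilde a_i=\exp(t^N\beta_i)$, where
\[
\beta=(1,-1,1,-1,0)+t\alpha .
\]
The vector $\alpha\in\RR^5$ and two elements $d_1,d_3\in\cI$ are free parameters near zero. We attach side branches from the bottom up, always matching defects. The part below $x_i$ is then a twin, with defect
\[
D_i=t^n\psi+\sum_{l=i}^5(t^N\beta_l+Y_l).
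\]
The side branches will be high enough that $h(x_i)=h+7-i$. All of them except one sink will have response $O(t)$. By \eqref{up}, $s\phi_i$ at the base point is therefore a profile of type $h+7-i$.

\smallskip
\emph{Step 1: the first amplification.} The children of $x_5$ are a sink and an amplifier of level $j$, each with defect $t^n\psi$. Multiply both root weights of the amplifier by $t^2$. By \eqref{graft} and \eqref{gain},
\[
Y_5=t^{n_1}\bigl(s\phi_5+O(t)\bigr).
\]
The defect $t^n\psi$ has no constant term, so $\tilde A_{x_5v}=A_{x_5v}$ for all leaves $v\ge x_5$. Thus $\tilde M_{x_5}=M_{x_5}$. As $h(x_5)=h+2$, Lemma \ref{lead} gives
\begin{equation}\label{y5}
Y_5\in\cV_{h+3}.
\end{equation}

\emph{Step 2: the second amplification.} The element $\psi'=t^{-n_1}(t^n\psi+Y_5)\in\cV$ is analytic, and at the base point it is the profile $s\phi_5$. Attach to $x_4$ an amplifier of level $j$ with defect $t^{n_1}\psi'$. Multiply its root weights by $t^2$ and $t^2\tilde a_5$, which makes its defect $D_5$. Its change of response is then $t^N(\omega+O(t^2))$. Write $Y_i=t^Nu_i$ for $i\le4$, and let $\approx$ denote equality up to $O(t^2)$. By \eqref{graft},
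\begin{equation}\label{u4}
u_4\approx\phi_4(\omega+s\phi_5\beta_5).
\end{equation}

\emph{Step 3: the tuners.} Attach to $x_3$ a tuner with defect $D_4$ and $d=d_3$, and to $x_1$ a tuner with defect $D_2$ and $d=d_1$. In both, the two exponents of Lemma \ref{tuner} are $N$, and the root weights are multiplied by $t$. We check in a moment that these tuners exist. Since $N\ge2$, \eqref{graft} gives
\begin{equation}\label{system}
\begin{aligned}
\phi_3^{-1}&\approx1-t\zeta-s\phi_4,&\qquad u_3&\approx\phi_3\bigl(s\phi_4(\beta_4+u_4)+td_3\bigr),\\
\phi_2^{-1}&=1-s\phi_3,& u_2&\approx\phi_2\,s\phi_3(\beta_3+u_3),\\
\phi_1^{-1}&\approx1-t\zeta-s\phi_2,& u_1&\approx\phi_1\bigl(s\phi_2(\beta_2+u_2)+td_1\bigr).
\end{aligned}
\end{equation}
From $s=\omega(1-t\zeta)$ we obtain
\begin{equation}\label{magic}
s\phi_3(1-\phi_4\omega)\approx\omega,\qquad s\phi_1(1-\phi_2\omega)\approx\omega .
\end{equation}
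When $\alpha,d_1,d_3$ vanish, \eqref{u4}--\eqref{magic} give, in turn,
\begin{equation}\label{base}
u_4\approx\phi_4\omega,\qquad u_3\approx-\phi_4\omega,\qquad u_2\approx\phi_2\omega,\qquad u_1\approx-\phi_2\omega .
\end{equation}
The first relation uses only Step 2. It shows that the nonconstant part of $t^{-N}D_4$ at the base point is the profile $s\phi_4$, so the tuner at $x_3$ exists. The first three relations then show that the nonconstant part of $t^{-N}D_2$ at the base point is the profile $s\phi_2$, so the tuner at $x_1$ exists.

\smallskip
\emph{Step 4: exact cancellation.} It remains to choose $\alpha,d_1,d_3$ so that
\[
E=D_1-t^n\psi=\sum_{i=1}^5(t^N\beta_i+Y_i)
\]
vanishes. By \eqref{y5}, and since $h(x_i)\ge h+3$ for $i\le4$, the element $E$ always lies in $\cW=\RR\oplus\cV_{h+3}$. The entries of $(1,-1,1,-1,0)$ sum to zero, and so do the four expressions in \eqref{base}. For given $\phi_i$, the equations for the $u_i$ are linear in $(\omega,\beta,td_1,td_3)$. Hence
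\[
E=t^{N+1}\bigl(\cL(\alpha,d_1,d_3)+O(t)\bigr),
\]
where the linear map $\cL$ is computed at $t=0$, that is, on the bare path above the sink of Step 1. It is the variation of
\[
\sum_{i\le5}\log a_i+\sum_{i\le4}\log\phi_i
\]
when $\log a_i$ is varied by $\alpha_i$ and extra responses $d_1,d_3$ are inserted at $x_1,x_3$.

We claim that $\cL$ maps onto $\cW$. On the bare path, $(\phi_1\phi_2\phi_3)^{-1}=(1-s)\phi_3^{-1}-s$. It follows that
\[
\cL(0,d_1,d_3)=\phi_1(d_1+\chi d_3),\qquad\chi=(1-s)\phi_2\phi_3 .
\]
By Lemma \ref{lead}, the gap of $\chi$ is $s^{h+4}$ times a unit of $\cA$. Let $f\in\cV_{h+5}$. Then $f/\phi_1\in\cV_{h+5}$, so we can choose $d_3\in\cI$ for which $f/\phi_1-\chi d_3$ has zero gap, and take this difference as $d_1$. Thus the image of $\cL$ contains $\cV_{h+5}$. As in Lemma \ref{sink}, varying $\alpha_5$ and $\alpha_4$ produces gaps with leading terms $M_{x_4}s^{h+3}$ and $M_{x_3}s^{h+4}$. Varying $\alpha_1$ produces the constants. This proves the claim.

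Restrict $(\alpha,d_1,d_3)$ to a subspace that $\cL$, at $\psi=\Psi$, maps isomorphically onto $\cW$. The implicit function theorem solves $t^{-N-1}E=0$, analytically in $(t,\psi)$. By uniqueness the solution vanishes at $t=0$, so it is $O(t)$ and \eqref{base} remains true. Now $D_1=t^n\psi$, and by \eqref{magic} the response of the whole branch satisfies
\[
t^{-N}(\tilde m-m)\approx s\phi_1(\beta_1+u_1)\approx s\phi_1(1-\phi_2\omega)\approx\omega .
\]
This is \eqref{gain} for $j+1$.

\smallskip
\emph{Step 5: the shape.} The side branches at $x_5,x_4,x_3,x_1$ use profiles of types $h,h+2,h+3,h+5$ respectively. Each has height greater than its type, and the sink of Step 1 has height exactly $h+1$. This confirms that $h(x_i)=h+7-i$. Measured from $x_1$, the sink reaches depth $h+6$ and the tuners reach depth $h+b+8$. The two amplifiers reach depths at most
\[
5+(h+b+3+6j)\qquad\text{and}\qquad4+(h+2+b+3+6j).
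\]
All of these are at most $h+b+3+6(j+1)$. Finally, if $n=g_{j+1}+2j+2$, the amplifier of Step 2 contains a vertex whose weight ratio tends to $2$. Rescaling its root does not affect this limit, since $\tilde a_5\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Apply Lemma \ref{amp} with $j=k$, $h=b$, $n=g_k+2k$ and $\psi=\Psi$ any profile of type $b$. Let $T$ be the resulting tree, with root $r$. Its depth is at most $2b+3+6k=8k+7$. Every vertex has at most two children. Every leaf lies in a copy of $Z$ at the bottom of a sink, so it is an only child. Let $\Lambda$ be $T$ with its leaves removed. Then $\Lambda$ has radius at most $8k+6$, and $T=\Lambda'\setminus V_\out$ for the minimal augmentation $\Lambda'$.

We now return to untruncated series. Since the defect is $t^n\Psi$ and $n\ge K$, the coefficients of $\tilde\Phi_v^\iota-\Phi_v^\iota$ of order less than $K$ are $O(t^K)$. Also, $\tilde A_{rv}/A_{rv}$ does not depend on the leaf $v$. The weights are bounded as $t\to0$, so by \eqref{rec} all the series $\phi_x^\iota,\tilde\phi_x^\iota$ are holomorphic and bounded by $2$ on a disc independent of $t$.

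Multiply every weight by $t$, which replaces $s$ by $ts$, and keep the same notation. By Cauchy's estimates,
\begin{equation}\label{close}
\text{the coefficients of }\tilde\Phi_v^\iota-\Phi_v^\iota\text{ have absolute sum at most }Ct^K.
\end{equation}
Moreover $\Phi_v^\iota(1)\to1$ as $t\to0$, and all weights are at least $ct^7$.

We turn each weighting into a chain by a Doob transform. Let
\[
P_x^\iota=\prod_{y\le x}\phi_y^\iota(1),\qquad G_x=P_x^\out-P_x^\inn .
\]
By \eqref{diff}, $G_x>0$. By \eqref{rec}, every non-leaf satisfies $P_x^\iota=P_{x^-}^\iota+\sum_{y^-=x}a_yP_y^\iota$, where $P_{r^-}^\iota=1$. So $G$ satisfies the same equations with $G_{r^-}=0$. For $x\ne r$ define
\[
q_x=G_{x^-}/G_x,\qquad p_x=a_xG_x/G_{x^-}.
\]
The probabilities out of each non-leaf then sum to one. At a leaf,
\[
1-q_v=\Phi_v^\inn(1)/\Phi_v^\out(1),
\]
which lies in $[\frac12,1)$ for small $t$. We have thus defined a chain with $p_xq_x=a_x$. Both factors are at least $a_x$, so the chain is $ct^7$-nondegenerate.

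The product defining $c_v$ telescopes to $A_{rv}\Phi_v^\out(1)/G_r$. So the two generating functions in \eqref{data} are
\[
\frac{A_{rv}}{G_r}\,\Phi_v^\out(1)\,z^{|v|}\Phi_v^\inn(z^2)
\qquad\text{and}\qquad
\frac{A_{rv}}{G_r}\,\Phi_v^\inn(1)\,z^{|v|+1}\Phi_v^\out(z^2).
\]
Each law has total mass one, so $G_r=\sum_vA_{rv}\Phi_v^\inn(1)\Phi_v^\out(1)$. The numbers $A_{rv}$ therefore enter only through their ratios, which are the same for both weightings. By \eqref{close},
\[
\dist(X,\tilde X)\le Ct^K,\qquad|\tilde q_v-q_v|\le Ct^K\quad(v\in V_\inn).
\]

Replace $\tilde q_v$ by $q_v$ for each $v\in V_\inn$, so that the chains become comparable. This leaves $\tilde\PP_\inn$ unchanged. The expected number of visits to $V_\inn$ is at most $2$, so a step-by-step coupling shows that $\tilde\PP_\out$ moves by at most $Ct^K$.

Finally, $\tilde a_x/a_x\to2$ at a vertex $x$ that is neither the root nor a leaf. For small $t$, one of $\tilde p_x/p_x$ and $\tilde q_x/q_x$ is thus at least $4/3$, and so $\err(X,\tilde X)\ge\frac14$. Choosing $t$ with $ct^7=\eps$ completes the proof.
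\end{proof}

We end by counting packets. Suppose an estimator is given the transition probabilities outside $\Lambda$, together with $n$ samples from $\PP_\inn$ and $n$ from $\PP_\out$, all independent. Let $\mathcal N(\Lambda',\eps)$ be the least $n$ for which some estimator $\hat X$ achieves $\err(X,\hat X)\le\frac1{10}$ with probability at least $\frac23$, for every $\eps$-nondegenerate $X$.

\begin{corollary}\label{samples}
Let $\Lambda$ have radius $R$, and let $\Lambda'_{\mathrm{sph}}$ and $\Lambda'_{\min}$ be its spherical and minimal augmentations. With constants depending on $\Lambda$,
\[
\mathcal N(\Lambda'_{\mathrm{sph}},\eps)\le C\eps^{-8R-10},\qquad
\mathcal N(\Lambda'_{\min},\eps)\le C\eps^{-20\cdot2^R}.
\]
For the tree of Theorem \ref{lower}, which has $R\le8k+6$, and for all sufficiently small $\eps$,
\[
\mathcal N(\Lambda'_{\min},\eps)\ge c\,\eps^{-2^k/7}.
\]
\end{corollary}

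\begin{proof}
By Chebyshev's inequality, with probability at least $\frac23$ all empirical frequencies at times up to $3H+1$ are within $Cn^{-1/2}$ of the true point masses. Let $\hat X$ minimize the largest deviation from these frequencies, among $\eps$-nondegenerate chains with the given probabilities outside $\Lambda$. Theorem \ref{upper}, with $\eta\le2Cn^{-1/2}$, gives the upper bounds.

For the lower bound, take the two chains of Theorem \ref{lower}. No estimate is within $\frac1{10}$ of both. A successful estimator therefore forces the two laws of the whole sample to be at total variation distance at least $\frac13$. That distance is at most $2n\dist(X,\tilde X)\le Cn\eps^{2^k/7}$.
\end{proof}

\end{document}
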